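\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Sample Complexity of Heavy-tailed Policy Search:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods train a randomized controller by stochastic gradient
ascent on its expected return. In continuous action spaces, the score function
of the policy can be unbounded and only H\"older continuous, with exponent
$\beta$. For this setting Bedi, Parayil, Zhang, Wang and Koppel bound the mean
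squared gradient over $K$ iterations by
$a_\beta K^{-\beta/(1+\beta)}+\mathcal O(\lambda)$, where $\lambda$ is an
exploration tolerance that comes from truncating the action space. We give a
self-contained proof of about a page. The Taylor remainder of a trajectory's
likelihood ratio is bounded below and has mean zero, so it is small in $L^1$.
This observation replaces the policy gradient theorem, the perturbation
analysis of the occupancy measure and the $Q$-function, and the truncation.
Our constant is no larger than $a_\beta$, and the $\mathcal O(\lambda)$ term
disappears. As in the original proof, the step size has order
$K^{-1/(1+\beta)}$. An example shows that the different exponent in the
original statement is a misprint.
\end{abstract}

\section{Introduction}

Reinforcement learning seeks a good decision rule for a system whose dynamics
can be sampled but are not known. Policy gradient (PG) methods \cite{williams}
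fix a parametric family of randomized rules and ascend the expected return
$J$, with gradients estimated from sampled trajectories. Their convergence
proofs have two parts. One shows that $J$ stays close to its linearization,
and the other adds up the expected progress of the iterates. The second part
is routine. The first is usually derived from a bounded Lipschitz score
function, or from bounds on second derivatives of the policy.

Policies with tails heavier than Gaussian may have neither property. Bedi et
al.\ \cite{bedi} assume only that the score is H\"older continuous and has a
bounded second moment. Their main convergence theorem
\cite[Sec.~5.1]{bedi} gives a rate of convergence to stationarity under these
conditions. Its proof compares $\nabla J$ at two parameters, so an unbounded
score has to be integrated against a difference of two occupancy measures.
That integral accounts for much of the length of the proof and for an error
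term that does not decay. We therefore ask:

\emph{Can the linearization error of $J$ be bounded directly, without
comparing two policy gradients?}

It can, because probability densities integrate to one, and so a one-sided
estimate on a likelihood ratio suffices. Our results are as follows.
\begin{itemize}
\item One short argument shows that $J$ is differentiable, identifies its
gradient, and bounds its linearization error (Lemma~\ref{lem:smooth}). The
constant does not involve the size of the score.
\item The theorem of \cite{bedi} follows for the same algorithm and under the
same assumptions (Theorem~\ref{thm:main}). The constant is no larger, there is
no exploration tolerance, and no relation between the H\"older exponent and
the tail index is required.
\item The statement and the proof in \cite{bedi} use different step sizes. We
show that the one in the statement cannot give the claimed rate when
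$\beta<1$ (Proposition~\ref{prop:step}).
\end{itemize}
Appendices~\ref{app:est}--\ref{app:main} contain the whole proof of
Theorem~\ref{thm:main}. They use only calculus and elementary probability.

\section{Additional Context and Related Work}

The proof in \cite[Apps.~A--D]{bedi} starts from the policy gradient theorem
\cite{sutton}. It shows that the occupancy measure is Lipschitz in the
parameter, and then that the $Q$-function is. It splits a difference of
gradients into three integrals, truncates the action space in one of them, and
integrates the resulting estimate along a segment. Lemma~\ref{lem:smooth}
replaces all of these steps. The truncation error was later interpreted as a
bias of PG with unbounded scores \cite{hidden}. Theorem~\ref{thm:main} shows
that no such bias arises under the assumptions of \cite{bedi}.

The closest other analysis is that of Zhang, Erdogdu and Garg \cite{weak}, who
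also treat H\"older, square-integrable scores. They have no exploration
tolerance, but they assume ergodicity, use perturbation bounds for Markov
chains, and obtain rates governed by a different exponent. For Lipschitz
scores, smoothness of $J$ has been proved from a bounded score
\cite{zkzb,cesani}, and from moment bounds on the first two derivatives of the
log-policy by estimating the Hessian of $J$ \cite{papini,yuan}. When
$\beta<1$ that Hessian need not exist.

Our ingredients have precedents. Applying $z\ge1+\log z$ to a trajectory
likelihood ratio is the basis of expectation-maximization policy search
\cite{dayan,kober}. Le Roux \cite[Lemma~1]{leroux} states this bound
explicitly and uses it to build surrogate objectives; see also \cite{ghosh}.
Suk and Duan \cite{suk} insert a Taylor bound for the log-policy into a
likelihood ratio in a study of step sizes for language models. The identity
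$\E|D|=2\E\max\{-D,0\}$ for a centered variable $D$ is the device behind
Scheff\'e's lemma. The final summation is the standard one for non-convex
stochastic gradient methods \cite{ghadimi,lei}. Our contribution is to combine
these ingredients into a two-sided linearization bound for $J$ under the
assumptions of \cite{bedi}. We have not seen this argument elsewhere.

The paper \cite{bedi} also studies exit and transition times for a
L\'evy-driven model of the iterates. Those are separate results under further
hypotheses, and we do not treat them.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, and
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Section numbers of
\cite{bedi} refer to its arXiv version.

\section{Markov Decision Problems}

Fix measurable state and action spaces $\mathcal S$ and $\mathcal A$, a
transition kernel $\mathbb P(\cdot\mid s,a)$, a measurable reward $r(s,a)$, a
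discount $\gamma\in(0,1)$ and an initial state $s_0$. A policy with parameter
$\theta\in\R^d$ is a jointly measurable density $\pi_\theta(a\mid s)$ with
respect to a fixed measure $da$. As is implicit in \cite{bedi}, the density is
positive and differentiable in $\theta$, so that the \emph{score}
\[
\psi_\theta(s,a):=\nabla_\theta\log\pi_\theta(a\mid s)
\]
is defined. Let $\E_\theta$ denote expectation when
$a_t\sim\pi_\theta(\cdot\mid s_t)$ and
$s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$ for all $t\ge0$, and write
$r_t=r(s_t,a_t)$. The objective is
\[
J(\theta):=\sum_{t\ge0}\gamma^t\,\E_\theta[r_t].
\]
The following examples are taken from \cite{bedi}. In both,
$\mathcal A=\R$, the feature map $\phi$ is bounded and not identically zero,
the scale $\sigma>0$ is fixed, and $z=a-\phi(s)^\top\theta$.

\begin{example}[\textbf{Gaussian and moderate-tailed policies}]\label{ex:mod}
Let $\pi_\theta(a\mid s)\propto\exp(-|z/\sigma|^\alpha)$ with
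$\alpha\in(1,2]$. The score is
$\alpha\sigma^{-\alpha}\sgn(z)|z|^{\alpha-1}\phi(s)$. It is unbounded, has a
uniformly bounded second moment, and is H\"older in $\theta$ with exponent
$\alpha-1$.
\end{example}

\begin{example}[\textbf{Cauchy policy}]\label{ex:cauchy}
Let $\pi_\theta(a\mid s)\propto(\sigma^2+z^2)^{-1}$, which has tail index
$\alpha=1$. The score $2z\phi(s)/(\sigma^2+z^2)$ is bounded and Lipschitz in
$\theta$.
\end{example}

\section{Policy Gradient Methods}

We work under the three assumptions of the theorem in \cite{bedi}. The
constants $U_R,B,M$ are positive, and $\beta\in(0,1]$.

\begin{assumption}\label{as:r}
$|r(s,a)|\le U_R$ for all $s,a$.
\end{assumption}

\begin{assumption}\label{as:B}
$\int\|\psi_\theta(s,a)\|^2\,\pi_\theta(a\mid s)\,da\le B$ for all $s,\theta$.
\end{assumption}

\begin{assumption}\label{as:M}
$\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le M\|\theta-\theta'\|^\beta$ for
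all $s,a,\theta,\theta'$.
\end{assumption}

The algorithm is the heavy-tailed policy gradient method of \cite{bedi}. At
parameter $\theta$, it samples a trajectory of $\pi_\theta$ and an independent
horizon $T$ with $\Pr(T\ge t)=\gamma^{t/2}$ for $t=0,1,\dots$, and forms
\[
\hat g:=\sum_{t=0}^{T}\gamma^{t/2}\,r_tS_t,
\qquad\text{where}\quad
S_t:=\sum_{\tau=0}^{t}\psi_\theta(s_\tau,a_\tau).
\]
Starting from a fixed $\theta_0$, with a fresh estimate $\hat g_k$ at each
$\theta_k$, it iterates
\begin{equation}\label{eq:pg}
\theta_{k+1}=\theta_k+\eta\,\hat g_k .
\end{equation}
We first record the mean and the size of the estimate (proof in
Appendix~\ref{app:est}).

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:r}--\ref{as:B}, for every $\theta$, each $S_t$ is
square integrable, and
\[
\E_\theta[\hat g]=g(\theta):=\sum_{t\ge0}\gamma^t\,\E_\theta[r_tS_t],
\qquad
\|\hat g\|_{L^2}\le G:=\frac{U_R\sqrt B}{(1-\sqrt\gamma)^2}.
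\]
The series defining $g(\theta)$ converges absolutely.
\end{lemma}

A mini-batch average has the same mean and obeys the same bound, so
Theorem~\ref{thm:main} below holds for every batch size. We have not yet
claimed that $g=\nabla J$. That is part of the next lemma.

\section{Convergence Analysis}

\subsection{Attenuation Rate of the Expected Gradient Norm}

The main step is the following bound (proof in Appendix~\ref{app:smooth}).

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:r}--\ref{as:M}, for all $\theta,h\in\R^d$,
\[
\bigl|J(\theta+h)-J(\theta)-\ip{g(\theta)}{h}\bigr|
\le\frac{H}{1+\beta}\,\|h\|^{1+\beta},
\qquad H:=\frac{2U_RM}{(1-\gamma)^2}.
\]
In particular, $J$ is differentiable and $\nabla J=g$.
\end{lemma}

Summing this bound along the iterates gives the convergence rate (proof in
Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:r}--\ref{as:M} hold and let $J^*$ be an upper bound
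for $J$. Put $\Delta:=J^*-J(\theta_0)$ and $L:=2HG^{1+\beta}$. For every
$K\ge1$ and $\eta>0$, the iterates \eqref{eq:pg} satisfy
\begin{equation}\label{eq:any}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J(\theta_k)\|^2
\le\frac{\Delta}{\eta K}+\frac{L\,\eta^\beta}{2(1+\beta)} .
\end{equation}
With the constant step size
$\eta=(1+1/\beta)\bigl(\Delta/(LK)\bigr)^{1/(1+\beta)}$, they satisfy
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J(\theta_k)\|^2
\le\frac{L^{1/(1+\beta)}\,\Delta^{\beta/(1+\beta)}}{K^{\beta/(1+\beta)}} .
\end{equation}
\end{theorem}

Thus $K\ge\Delta L^{1/\beta}\zeta^{-(1+1/\beta)}$ trajectories, each of mean
length $1/(1-\sqrt\gamma)$, bring the left side down to $\zeta$.

To compare, the bound stated in \cite{bedi} is
$a_\beta K^{-\beta/(1+\beta)}+\mathcal O(\lambda)$, where
\[
a_\beta=L_J^{1/(1+\beta)}\Delta^{\beta/(1+\beta)},
\qquad
L_J=\frac{2M_J}{(1-\sqrt\gamma)^4}\,
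\max_{p\in\{1,\,1+\beta,\,2\}}\bigl(U_R\sqrt B\bigr)^{p}.
\]
There $M_J$ is the maximum of three quantities, the first of which is $H$.
Since $2+2\beta\le4$,
\[
L=\frac{2H\,(U_R\sqrt B)^{1+\beta}}{(1-\sqrt\gamma)^{2+2\beta}}\le L_J .
\]
Hence \eqref{eq:rate} implies that bound, including its constant, for every
$\lambda$. For a general step size, \cite[App.~D]{bedi} derives the bound
$\Delta/(\eta K)+2L_J\eta^\beta+L_J\lambda$, which likewise follows from
\eqref{eq:any}.

Theorem~\ref{thm:main} also applies more widely. The constant $M_J$ contains a
supremum of the score over all parameters and over the retained actions. In
Example~\ref{ex:mod} that supremum is infinite as soon as one action is
retained, unless $\theta$ is confined to a bounded set as in
\cite[App.~E]{bedi}. The constant $L$ is finite with no such restriction. We
also do not use the hypothesis $\beta\le\alpha-1$ of \cite{bedi}, so
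Example~\ref{ex:cauchy} is covered with $\beta=1$.

\subsection{The Step Size in the Original Statement}

The statement in \cite{bedi} prints $\eta=K^{-\beta/(1+\beta)}$, and it has
$J(\theta_1)$ in the definition of $a_\beta$. Its proof uses
$\eta=c_\beta K^{-1/(1+\beta)}$ with a problem-dependent $c_\beta$, and has
$J(\theta_0)$. Theorem~\ref{thm:main} follows the proof on both points, with
its own value of $c_\beta$. The two exponents agree when $\beta=1$. For every
other $\beta$ the printed one has to be corrected (proof in
Appendix~\ref{app:step}).

\begin{proposition}\label{prop:step}
For every $\beta\in(0,1)$ there is a problem satisfying
Assumptions~\ref{as:r}--\ref{as:M}, whose policy has Gaussian tails and a
bounded score, and a constant $c>0$, such that the step size
$\eta=K^{-\beta/(1+\beta)}$ gives
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J(\theta_k)\|^2
\ge c\,K^{-2\beta^2/(1+\beta)^2}
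\qquad\text{for all large }K.
\]
\end{proposition}

A bounded score allows $\lambda=0$ in \cite{bedi}, and Gaussian tails
correspond to $\alpha=2$. Since $2\beta^2/(1+\beta)^2<\beta/(1+\beta)$, the
printed step size does not attain the stated rate. This proposition plays no
part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We derived the sample complexity of policy search with a H\"older score from a
lower bound on the likelihood ratio and the fact that this ratio has mean one.
The linearization error is computed under the trajectory law of a single
policy, so occupancy measures are never compared and an unbounded score needs
no truncation. The size of the score enters the rate only through the second
moment of the gradient estimate.

\begin{thebibliography}{99}

\bibitem{bedi}
A.~S. Bedi, A.~Parayil, J.~Zhang, M.~Wang and A.~Koppel.
On the sample complexity and metastability of heavy-tailed policy search in
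continuous control. \emph{JMLR} 25(39):1--58, 2024. arXiv:2106.08414.

\bibitem{hidden}
A.~S. Bedi, S.~Chakraborty, A.~Parayil, B.~Sadler, P.~Tokekar and A.~Koppel.
On the hidden biases of policy mirror ascent in continuous action spaces.
\emph{ICML}, 2022. arXiv:2201.12332.

\bibitem{cesani}
L.~Cesani, M.~Papini and M.~Restelli.
Variance-reduced policy gradient is nearly minimax-optimal.
arXiv:2610.13692, 2026.

\bibitem{dayan}
P.~Dayan and G.~E. Hinton.
Using expectation-maximization for reinforcement learning.
\emph{Neural Computation} 9(2):271--278, 1997.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic
programming. \emph{SIAM J. Optim.} 23(4):2341--2368, 2013.

\bibitem{ghosh}
D.~Ghosh, M.~C. Machado and N.~Le Roux.
An operator view of policy gradient methods.
\emph{NeurIPS}, 2020. arXiv:2006.11266.

\bibitem{kober}
J.~Kober and J.~Peters.
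Policy search for motor primitives in robotics.
\emph{Advances in Neural Information Processing Systems} 21, 2009.

\bibitem{lei}
Y.~Lei, T.~Hu, G.~Li and K.~Tang.
Stochastic gradient descent for nonconvex learning without bounded gradient
assumptions. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 31(10), 2020.

\bibitem{leroux}
N.~Le Roux.
Efficient iterative policy optimization. arXiv:1612.08967, 2016.

\bibitem{papini}
M.~Papini, M.~Pirotta and M.~Restelli.
Smoothing policies and safe policy gradients.
\emph{Machine Learning} 111, 2022. arXiv:1905.03231.

\bibitem{suk}
J.~Suk and Y.~Duan.
On the optimization dynamics of RLVR: Gradient gap and step size thresholds.
arXiv:2510.08539, 2025.

\bibitem{sutton}
R.~S. Sutton, D.~McAllester, S.~Singh and Y.~Mansour.
Policy gradient methods for reinforcement learning with function
approximation. \emph{Advances in Neural Information Processing Systems} 12,
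2000.

\bibitem{williams}
R.~J. Williams.
Simple statistical gradient-following algorithms for connectionist
reinforcement learning. \emph{Machine Learning} 8:229--256, 1992.

\bibitem{yuan}
R.~Yuan, R.~M. Gower and A.~Lazaric.
A general sample complexity analysis of vanilla policy gradient.
\emph{AISTATS}, 2022. arXiv:2107.11433.

\bibitem{zkzb}
K.~Zhang, A.~Koppel, H.~Zhu and T.~Ba\c{s}ar.
Global convergence of policy gradient methods to (almost) locally optimal
policies. \emph{SIAM J. Control Optim.} 58(6), 2020. arXiv:1906.08383.

\bibitem{weak}
M.~S. Zhang, M.~A. Erdogdu and A.~Garg.
Convergence and optimality of policy gradient methods in weakly smooth
settings. \emph{AAAI}, 2022. arXiv:2111.00185.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Assumption~\ref{as:B} and the triangle inequality give
$\|S_t\|_{L^2}\le(t+1)\sqrt B$. Write
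$\hat g=\sum_{t\ge0}\mathbf 1_{\{T\ge t\}}\gamma^{t/2}r_tS_t$. The $t$-th term
has $L^2$ norm at most $U_R\sqrt B\,(t+1)\gamma^{t/2}$, and these bounds sum
to $G$. So $\|\hat g\|_{L^2}\le G$, and expectations may be taken term by
term, with an absolutely convergent sum. Since $T$ is independent of the
trajectory, the $t$-th term has mean $\gamma^t\,\E_\theta[r_tS_t]$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Put $\varepsilon(h):=M\|h\|^{1+\beta}/(1+\beta)$. By Assumption~\ref{as:M},
for all $s,a$,
\begin{equation}\label{eq:taylor}
\log\frac{\pi_{\theta+h}(a\mid s)}{\pi_\theta(a\mid s)}
=\int_0^1\ip{\psi_{\theta+vh}(s,a)}{h}\,dv
\ge\ip{\psi_\theta(s,a)}{h}-\varepsilon(h).
\end{equation}
The transition kernel does not depend on the parameter, so the likelihood
ratio of $(s_0,a_0,\dots,s_t,a_t)$ under $\theta+h$ relative to $\theta$ is
\[
Z_t:=\prod_{\tau=0}^{t}
\frac{\pi_{\theta+h}(a_\tau\mid s_\tau)}{\pi_\theta(a_\tau\mid s_\tau)} .
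\]
Thus $\E_\theta Z_t=1$ and $\E_\theta[r_tZ_t]=\E_{\theta+h}[r_t]$. By
$z-1\ge\log z$ and \eqref{eq:taylor},
\begin{equation}\label{eq:key}
D_t:=Z_t-1-\ip{S_t}{h}\ \ge\ -(t+1)\,\varepsilon(h).
\end{equation}
Taking expectations gives $\ip{\E_\theta S_t}{h}\le(t+1)\varepsilon(h)$ for
every $h$. The left side is linear in $h$ and the right side is $o(\|h\|)$ as
$h\to0$, so $\E_\theta S_t=0$. Hence $\E_\theta D_t=0$, and \eqref{eq:key}
yields
\[
\E_\theta|D_t|=2\,\E_\theta\max\{-D_t,0\}\le2(t+1)\,\varepsilon(h).
\]
Therefore
\[
\bigl|J(\theta+h)-J(\theta)-\ip{g(\theta)}{h}\bigr|
=\Bigl|\sum_{t\ge0}\gamma^t\,\E_\theta[r_tD_t]\Bigr|
\le2U_R\,\varepsilon(h)\sum_{t\ge0}(t+1)\gamma^t
=\frac{H\|h\|^{1+\beta}}{1+\beta}.
\]
The last expression is $o(\|h\|)$, so $\nabla J(\theta)=g(\theta)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Lemma~\ref{lem:smooth} with $\theta=\theta_k$ and $h=\eta\hat g_k$.
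Given $\theta_k$, the estimate $\hat g_k$ has mean $\nabla J(\theta_k)$, and
$\|\hat g_k\|^{1+\beta}$ has mean at most $G^{1+\beta}$ by
Lemma~\ref{lem:est} and Jensen's inequality. Hence
\[
\E J(\theta_{k+1})-\E J(\theta_k)
\ge\eta\,\E\|\nabla J(\theta_k)\|^2-\frac{L\,\eta^{1+\beta}}{2(1+\beta)} .
\]
The left sides for $k=0,\dots,K-1$ add up to at most $\Delta$. Dividing by
$\eta K$ gives \eqref{eq:any}.

Let $A$ be the right side of \eqref{eq:rate}. If $\Delta>0$, the stated step
size turns the right side of \eqref{eq:any} into
\[
\frac{\beta}{1+\beta}\,A+\frac{(1+1/\beta)^\beta}{2(1+\beta)}\,A\le A,
\]
because $(1+1/\beta)^\beta\le2$ by Bernoulli's inequality. If $\Delta=0$, then
$\eta=0$ and the iterates stay at the maximizer $\theta_0$, where
$\nabla J=0$. \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

Take one state, $d=1$, actions $(x,y)\in\R\times[0,2\pi)$, and reward
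$\sgn x$. With $\varphi$ the standard normal density, set
\[
\pi_\theta(x,y):=\varphi(x)\bigl(1+u(\theta)\sgn x\bigr)
\frac{2+\cos(y-\theta)}{4\pi},
\qquad
u(\theta):=\frac18\int_0^\theta\sgn(\sin v)\,|\sin v|^\beta\,dv .
\]
Then $|u|\le\pi/8<1/2$ and $J=u/(1-\gamma)$, so
$|\sin\theta|^\beta\le8|J'(\theta)|$. The score is
\[
\psi_\theta=\frac{u'(\theta)\sgn x}{1+u(\theta)\sgn x}
+\frac{\sin(y-\theta)}{2+\cos(y-\theta)} .
\]
Here $u'$ is bounded and $\beta$-H\"older. The factor multiplying $u'$ and the
second summand are bounded and Lipschitz in $\theta$, uniformly in $(x,y)$,
and hence $\beta$-H\"older. So Assumptions~\ref{as:r}--\ref{as:M} hold, and
$\psi_\theta$ and $\hat g$ are uniformly bounded.

The two summands of $\psi_\theta$ are independent under $\pi_\theta$, and the
second has a positive variance that does not depend on $\theta$. On the event
$T=0$ we have $\hat g^2=\psi_\theta^2$ almost surely. Thus
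$\E_\theta\hat g^2\ge c_0$ for some $c_0>0$ and all $\theta$. Below, $C$
denotes constants independent of $\theta$, $\eta$ and $K$.

For $0<\eta\le1$ put $n:=\lceil\eta^{-1/(1+\beta)}\rceil$ and
$\delta:=\eta n$. Then
\[
\eta^{\beta/(1+\beta)}\le\delta\le2\eta^{\beta/(1+\beta)},
\qquad \delta n^\beta\le4 .
\]
Since $|\sin n\theta|\le\min\{1,n|\sin\theta|\}\le n^\beta|\sin\theta|^\beta$,
it follows that $\delta|\sin n\theta|\le32|J'(\theta)|$. The function
$V(\theta):=\sin^2 n\theta$ satisfies
\[
|V'|\le2n|\sin n\theta|,\qquad
V''=2n^2(1-2\sin^2n\theta),\qquad
|V'''|\le4n^3 .
\]
Taylor's formula and $\E_\theta\hat g=J'(\theta)$ therefore give
\begin{align*}
\E_\theta V(\theta+\eta\hat g)-V(\theta)
&\ge-2\delta|\sin n\theta|\,|J'(\theta)|
+\delta^2(1-2\sin^2n\theta)\,\E_\theta\hat g^2-C\delta^3\\
&\ge c_0\delta^2-C\delta^3-C\,J'(\theta)^2 .
\end{align*}
Average this along the iterates and use $0\le V\le1$ to obtain
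\[
\frac CK\sum_{k=0}^{K-1}\E\,J'(\theta_k)^2\ge c_0\delta^2-C\delta^3-\frac1K .
\]
For $\eta=K^{-\beta/(1+\beta)}$ we have $\delta\to0$ and
$\delta^2\ge K^{-2\beta^2/(1+\beta)^2}$, so $K\delta^2\to\infty$. The right
side is then at least $c_0\delta^2/2$ for all large $K$, which proves the
claim. \qed

\end{document}
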